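# THE NUMBER OF MONOTONE EQUATIONS NEEDED TO SOLVE A STOCHASTIC PROGRAM WITH DIFFERENTIABLE RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's dual forest method solves the stochastic transportation problem exactly by solving finitely many monotone equations. We determine, up to constant factors, how many systems of such equations are needed, both for this problem and for general differentiable recourse. The unit of cost is a *smooth subproblem*: the exact minimization of the objective plus a chosen differentiable convex function on a relatively open convex set. A subproblem may have many unknowns.

If the feasible set is a polytope and the expected recourse is a differentiable convex function of $n$ linear forms, then $3n+2$ subproblems suffice. This bound does not depend on the number of constraints, and it requires no nondegeneracy, strict convexity or error bound. Every deterministic algorithm needs $n-1$ subproblems in the worst case, even for simple recourse. For the stochastic transportation problem with $n$ destinations and continuous, strictly increasing marginal recourse costs, the deterministic worst case is only $\Theta(\log n)$.

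## 1. INTRODUCTION

The forest iteration methods of Qi [16,17] solve the stochastic transportation problem (STP) in finitely many steps, although its objective is nonlinear. They do so by solving monotone equations exactly. Qi proposed the dual method [16] as a first step towards a polynomial algorithm. His convergence proof assumes nondegeneracy and bounds the number of steps only by the number of dual forests.

Two questions arise. Can a stochastic program with no network structure also be solved exactly with few monotone equations? And what does the forest structure actually save?

For separable network problems, Végh [20] obtained a polynomial number of operations and oracle calls, given suitable oracles. Hochbaum [9] showed that arithmetic alone cannot give such a bound. Linear programming is now strongly polynomial (see [12], which improves an algorithm of OpenAI), and Tardos's theorem has been extended to separable convex quadratic objectives [4]. Much less is known for an arbitrary convex objective. Barrier and smooth penalty methods generate infinite sequences [6], and a differentiable penalty is in general not exact [1]. Results on identifying the active constraints [3,5] need nondegeneracy or an error bound, and the time of identification depends on the objective. The best bounds known to us that involve only the dimensions are randomized and subexponential [8,13]. They use a weaker primitive than ours, essentially minimization over affine subspaces.

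We count smooth subproblems, as defined in Section 2. Examples are a barrier problem, an equality constrained problem, and the system of Qi's equations for all the trees of one forest. We prove the following.

1. Over any polytope, a problem whose expected recourse is a differentiable convex function of $n$ linear forms is solved exactly with $3n+2$ smooth subproblems (Theorem 5.1).
2. An STP with $n$ destinations and continuous, strictly increasing marginal recourse costs is solved exactly with $16\log_2 n+18$ smooth subproblems (Theorem 7.1).
3. For deterministic algorithms both orders are optimal. Simple recourse can require $n-1$ subproblems, and the STP can require $\log_2 n$ when $n$ is a power of two (Theorems 8.1 and 8.2).

Thus forests are not needed for exact termination, but they reduce the number of subproblems exponentially. Like Qi, we regard an equation as solved exactly. Our equations may have many unknowns, and our bounds are not running times.

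The first result rests on a counting argument. Each wrong guess of the optimal face certifies that an optimal primal-dual pair has a coordinate of a new order of magnitude, and a suitable pair has at most $n$ such orders. Orders of magnitude are counted in a related way in [7,18,19]. Guessing a face from a central point is the finite termination device of Ye [21]. The second result combines the fixing of heavily used arcs [15,20], proximity for separable problems [10], and merging in the manner of Borůvka [2]. The lower bounds use a resisting oracle in the sense of [14].

Section 2 describes the model. Sections 3 and 4 prepare the general algorithm, which is given in Section 5. Sections 6 and 7 treat the STP, and Section 8 proves the lower bounds. An example and some remarks follow in Sections 9 and 10.

## 2. THE PROBLEM AND ITS SMOOTH SUBPROBLEMS

We consider

$$\min_{x\in P}\ f(x)=c\cdot x+Q(Tx),\qquad P=\{x\in\mathbf R^N : Ax=b,\ x\ge0\}. \tag{2.1}$$

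Here $P$ is nonempty and bounded, $T$ is an $n\times N$ matrix, and $Q:\mathbf R^n\to\mathbf R$ is convex and differentiable. We call $w=Tx$ the *tender*. Two-stage linear programs with finite complete fixed recourse have such a $Q$ when their $n$ random right-hand sides have a joint density and finite means [11].

*Simple recourse* is the case

$$Q(w)=\sum_{j=1}^n\varphi_j(w_j),\qquad \varphi_j'(w_j)=-q_j^++(q_j^++q_j^-)F_j(w_j), \tag{2.2}$$

where $F_j$ is a continuous distribution function and $q_j^\pm\ge0$.

The STP has sources $i=1,\dots,m$ with supplies $a_i>0$, destinations $j=1,\dots,n$, and a dummy column $n+1$. The variables $x_{ij}$ are the flows on the $N$ available routes, the constraints are $\sum_jx_{ij}=a_i$, and the recourse is (2.2) with $w_j=\sum_ix_{ij}$. Every source has a route of cost zero to the dummy, and every destination has at least one route.

**Definition 2.1.** Let $r:\mathbf R^N\to\mathbf R\cup\{+\infty\}$ be closed and convex. Suppose that $\operatorname{dom}r$ is nonempty and relatively open, that $r$ is differentiable on it relative to its affine hull, and that $f+r$ has bounded level sets. Minimizing $f+r$ is then called a *smooth subproblem*. Its *answer* is a minimizer $x$, together with $Q(Tx)$ and $\nabla Q(Tx)$. ▪

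No inequality is active in a smooth subproblem. Its optimality condition says that the gradient along the affine hull vanishes, and this is a monotone equation. Evaluation at a point is the case in which $\operatorname{dom}r$ is a single point.

An algorithm knows $A,b,c,T$ and computes exactly with real numbers. It obtains information about $Q$ only from the answers to smooth subproblems, and it must return an optimal solution of (2.1). Our upper bounds hold whichever minimizer is returned. Our lower bounds hold when the minimizer of least norm is returned.

## 3. THE SCALES OF AN OPTIMAL PAIR

In Sections 3–5 we assume that $A$ has full row rank and that $P$ contains a strictly positive point. Both can be arranged by linear programming, without reference to $Q$.

An *optimal pair* is a vector $z^*=(x^*,s^*)$ with

$$x^*\in P,\qquad s^*=\nabla f(x^*)-A^\top u\ge0,\qquad x^*\cdot s^*=0$$

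for some $u$. Every optimal pair lies in the affine space

$$\Lambda=\{(x,s): Ax=b,\ s-c\in\operatorname{range}A^\top+\operatorname{range}T^\top\}.$$

A *flat* is a nonempty subset of $\Lambda$ obtained by setting some coordinates to zero. A *relation* on a flat is a vector $\alpha=(\alpha_0,\dots,\alpha_{2N})$ such that $\alpha_0+\sum_k\alpha_kz_k=0$ on the flat. It is *elementary* if it is nonzero and has minimal support. Every relation is a sum of elementary relations whose supports lie in its own.

Up to scaling there are finitely many elementary relations. Fix $\rho>1$ such that

$$\|\alpha\|_1<\rho|\alpha_k| \tag{3.1}$$

for every elementary relation $\alpha$ on any flat and every $k$ with $\alpha_k\ne0$. Such a number can be computed from $A,b,c,T$ alone. For rational data, Cramer's rule allows $\rho=2^p$ with $p$ polynomial in the encoding length.

**Lemma 3.1.** *If $z\in\Lambda$ and $|z_k|\le1/\rho$ for all $k\in K$, then some $z'\in\Lambda$ has $z'_K=0$.* ▪

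**Proof.** Otherwise there is a relation on $\Lambda$ supported in $\{0\}\cup K$ with $\alpha_0\ne0$. We may take it to be elementary. Evaluating it at $z$ gives $|\alpha_0|\le\|\alpha\|_1/\rho$, contrary to (3.1). ▪

**Lemma 3.2.** *There is an optimal pair $z^*$ which has no $n+1$ coordinates with values $\theta_1,\dots,\theta_{n+1}$ satisfying*

$$0<\theta_t\le\theta_{t-1}/\rho\quad(t=1,\dots,n+1),\qquad\theta_0=1. \tag{3.2}$$ ▪

**Proof.** Let $w^*$ be an optimal tender, and let $M$ be the matrix obtained by stacking $A$ and $T$. Choose a basic optimal solution $x^*$ of

$$\min\{c\cdot x : x\in P,\ Tx=w^*\}.$$

It solves (2.1), and the columns of $M$ indexed by its support $S$ are independent.

The multipliers $u$ for $x^*$ form a nonempty polyhedron containing no line. Choose a vertex, and let $U\supseteq S$ be the zero set of the resulting $s^*$. Then $A_U$ has full row rank. Extending $A_S$ to full row rank by columns from $U$ shows that

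$$\operatorname{rank}M_U\ge|S|+\operatorname{rank}A-\operatorname{rank}A_S .$$

The flat given by $x_k=0$ for $k\notin S$ and $s_U=0$ contains $z^*$. Its dimension is

$$(|S|-\operatorname{rank}A_S)+(\operatorname{rank}M-\operatorname{rank}M_U)\le\operatorname{rank}M-\operatorname{rank}A\le n.$$

On this flat, the constant $1$ and any $n+1$ coordinates are linearly dependent. If (3.2) held, we would therefore have $\sum_{t=0}^{n+1}\alpha_t\theta_t=0$ for an elementary relation, suitably indexed. For the first $t$ with $\alpha_t\ne0$ this gives $|\alpha_t|\theta_t\le\|\alpha\|_1\theta_t/\rho$, contrary to (3.1). ▪

We fix this pair $z^*$ in Sections 4 and 5. It is used only in the analysis.

## 4. GUESSES AND WITNESSES

A *guess* is a set $Z\subseteq\{1,\dots,N\}$ of variables to be set to zero. We write $B$ for its complement and put $L_Z=\{x:Ax=b,\ x_Z=0\}$. The *error* of the guess is

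$$e(Z)=\max\bigl(\{x_k^*:k\in Z\}\cup\{s_k^*:k\in B\}\bigr).$$

Note that the error is always one of the coordinates of $z^*$.

If $Ax=b$ and $s=\nabla f(x)-A^\top u$, then convexity gives $(x-x^*)\cdot(s-s^*)\ge0$, that is,

$$x\cdot s^*+x^*\cdot s\le x\cdot s. \tag{4.1}$$

This inequality supplies both upper and lower bounds for the error.

**Lemma 4.1.** *Let $\varepsilon>0$ and $\mu=(\varepsilon/N)^2$. Let $\bar x$ minimize $f(x)-\mu\sum_k\log x_k$ subject to $Ax=b$. Then $Z=\{k:\bar x_k\le\sqrt\mu\}$ has $e(Z)\le\varepsilon$.* ▪

**Proof.** Inequality (4.1) applies with $\bar s_k=\mu/\bar x_k$. Its right-hand side is $N\mu$, and all terms on the left are nonnegative. For $k\in Z$ we have $\bar s_k\ge\sqrt\mu$, so $x_k^*\le N\sqrt\mu$. For $k\in B$ we have $\bar x_k>\sqrt\mu$, so $s_k^*\le N\sqrt\mu$. ▪

**Definition 4.1.** A *witness* against $Z$ is a pair $(x,s)$ with $Ax=b$ and $s=\nabla f(x)-A^\top u$ for some $u$, such that

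$$x_Z\ge0,\qquad s_B\ge0,\qquad x\cdot s<0.$$

Its *strength* is $\delta=-x\cdot s/(\|x\|_1+\|s\|_1)>0$. ▪

**Lemma 4.2.** *If there is a witness of strength $\delta$ against $Z$, then $e(Z)\ge\delta$.* ▪

**Proof.** By (4.1) and the sign conditions,

$$x\cdot s\ge x_B\cdot s_B^*+x_Z^*\cdot s_Z\ge-e(Z)(\|x\|_1+\|s\|_1).\quad▪$$

**Lemma 4.3.** *If $e(Z)\le1/\rho$, we can either find an optimal solution with one smooth subproblem or find a witness against $Z$ with at most two.* ▪

**Proof.** By Lemma 3.1, $L_Z$ is nonempty. Put

$$\psi(x)=\tfrac12\sum_{k\in B}\min(x_k,0)^2 .$$

Since $P$ is bounded, every nonzero direction of $L_Z$ has a negative coordinate. Hence $\psi$ grows quadratically on $L_Z$. As $f$ has an affine minorant, minimizing $f+\psi$ on $L_Z$ is a smooth subproblem. Let $x'$ be its answer.

*Case I: $x'$ has a negative coordinate.* By stationarity we can compute $u$ such that $s=\nabla f(x')-A^\top u$ satisfies $s_k=-\min(x'_k,0)$ for $k\in B$. Then $x'\cdot s=-2\psi(x')<0$, so $(x',s)$ is a witness.

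*Case II: $x'\in P$.* Let $\hat x$ minimize the linear function $\nabla f(x')\cdot x$ over $P$, and put $h=\hat x-x'$. If $\nabla f(x')\cdot h=0$, then $x'$ is optimal.

Otherwise $\nabla f(x')\cdot h<0$. Since $\nabla\psi(x')=0$, the vector $\nabla f(x')$ is orthogonal to the directions of $L_Z$. Thus $h_Z=\hat x_Z$ is nonnegative and nonzero. Solve

$$\min\{(f+\psi)(y+th)+\tfrac12t^2: y\in L_Z,\ t\in\mathbf R\}. \tag{4.2}$$

Here $t$ is an affine function of $x=y+th$, and $\psi+\frac12t^2$ grows quadratically on $L_Z+\mathbf Rh$. So (4.2) is a smooth subproblem. Let $x''=y+th$ be its answer.

Some point with a small positive $t$ is better than every point with $t=0$. By convexity the minimizer has $t>0$, and so $x''_Z\ge0$. Stationarity gives a vector $\hat s=\nabla(f+\psi)(x'')-A^\top u$ with $\hat s_B=0$ and $\hat s\cdot h=-t$. Hence

$$x''\cdot\hat s=t\,h_Z\cdot\hat s_Z=-t^2.$$

Put $s=\hat s-\nabla\psi(x'')$. Then $s_B\ge0$ and $x''\cdot s=-t^2-2\psi(x'')<0$, so $(x'',s)$ is a witness. ▪

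The one-sided penalty can be dispensed with when $Q$ is strictly convex and grows superlinearly.

**Lemma 4.4.** *Suppose that $Q$ is strictly convex and $Q(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Then Lemma 4.3 holds with subproblems that minimize, over an affine subspace, either $f$ or $f$ plus the square of an affine function.* ▪

**Proof.** Lemma 3.1 gives a point of $\Lambda$ with $x_Z=0$ and $s_B=0$. Therefore $c\cdot x$ is an affine function of $Tx$ on $L_Z$, and $f$ is a strictly convex, superlinear function of $Tx$ there. All the objectives below depend on the point of $L_Z$ only through its tender. To obtain bounded level sets, we restrict that point to an affine subspace of $L_Z$ which $T$ maps bijectively onto $T(L_Z)$.

Let $x'$ minimize $f$ on $L_Z$. If some point of $P\cap L_Z$ has the same tender, replace $x'$ by it and apply Case II above with $\psi=0$.

Otherwise Farkas' lemma gives $\sigma\in\operatorname{range}A^\top+\operatorname{range}T^\top$ with $\sigma_B\ge0$ and $\sigma\cdot x'<0$. Let $x''$ minimize $f(x)+\frac12(\sigma\cdot x)^2$ on $L_Z$, and put $t=\sigma\cdot x''$.

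If $t>0$, the point of the segment $[x',x'']$ at which $\sigma\cdot x=0$ would be better than $x''$. If $t=0$, stationarity would make $x''$ a minimizer of $f$ on $L_Z$. Then $Tx''=Tx'$ and $t=\sigma\cdot x'<0$, a contradiction. Hence $t<0$. Stationarity now gives $s=\nabla f(x'')-A^\top u$ with $s_B=-t\sigma_B\ge0$ and $x''\cdot s=-t^2$. This is a witness. ▪

## 5. THE SCALE ITERATION METHOD

**Algorithm 5.1.**

1. Set $\varepsilon=1/\rho$.
2. Solve the barrier problem of Lemma 4.1 and form the guess $Z$.
3. Apply Lemma 4.3. If it gives an optimal solution, stop.
4. Let $\delta$ be the strength of the witness. Set $\varepsilon=\delta/\rho$ and go to Step 2. ▪

**Theorem 5.1.** *Let $P$ be nonempty and bounded, and let $Q:\mathbf R^n\to\mathbf R$ be convex and differentiable. Algorithm 5.1 finds an optimal solution of (2.1) in at most $n+1$ iterations, using at most $3n+2$ smooth subproblems. Under the assumptions of Lemma 4.4, the same bound is achieved with logarithmic barriers and squares of affine functions as the only added terms.* ▪

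**Proof.** Let $\theta_t$ be the error of the guess in iteration $t$. If that iteration does not stop, Lemmas 4.1 and 4.2 give

$$0<\delta_t\le\theta_t\le\varepsilon_t,\qquad\varepsilon_{t+1}\le\theta_t/\rho .$$

In particular $\varepsilon_t\le1/\rho$ throughout, so Step 3 is always applicable.

Each $\theta_t$ is a coordinate of $z^*$. If $n+1$ iterations failed to stop, these coordinates would satisfy (3.2), contrary to Lemma 3.2. Thus at most $n$ iterations fail. Each of them uses at most three subproblems, and the last iteration uses two. The final assertion follows by using Lemma 4.4 in Step 3. ▪

The algorithm never learns which coordinate was responsible for a failure, and it never fixes a variable. Its progress consists only in exhausting the scales of $z^*$.

## 6. SAFE FORESTS

We now turn to the STP. Put $\bar a=\sum_ia_i$, and assume that each $\varphi_j'$ is continuous and is strictly increasing on $[0,\bar a]$.

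We add $\frac12\operatorname{dist}(w_j,[0,\bar a])^2$ to $\varphi_j$. This does not change the problem, and in a subproblem the added terms count as part of $r$. The modified derivative $g_j=\varphi_j'$ is an increasing bijection of $\mathbf R$.

Evaluating all the $g_j$, at one point each, takes one smooth subproblem. So does evaluating all the $g_j^{-1}$: keep one route for each destination, set the other variables to zero, and add a linear term.

The optimal tender $w^*$ is unique. Put

$$w^*_{n+1}=\bar a-\sum_{j\le n}w_j^*,\quad v_j^*=-g_j(w_j^*),\quad v_{n+1}^*=0,\quad u_i^*=\min_j(c_{ij}-v_j^*).$$

Call a route *used* if it has positive flow in some optimal solution. Used routes satisfy $u_i^*+v_j^*=c_{ij}$. The components of the graph of used routes, including isolated columns, are called *blocks*.

**Lemma 6.1.** *For any $\varepsilon>0$, one smooth subproblem gives a vector $\bar x$ with row sums $a_i$ such that $\|\bar x-x^*\|_\infty<N\varepsilon$ for some optimal $x^*$.* ▪

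**Proof.** Let $p(t)$ equal $0$ for $t\ge0$, $t^2/(t+\varepsilon)$ for $-\varepsilon<t<0$, and $+\infty$ otherwise. This function is closed, convex, and differentiable on its domain. Let $\bar x$ minimize $f(x)+\sum_ep(x_e)$ subject to the row sums. Since $p'\le0$, with equality on $[0,\infty)$, the point $\bar x$ also minimizes $f$ subject to the row sums and the bounds $x_e\ge\min(\bar x_e,0)$.

Choose an optimal $x^*$ nearest to $\bar x$ in the $\ell_1$ norm. Join all columns to a sink by arcs carrying the column sums. Then $x^*-\bar x$ becomes a circulation. Decompose it into cycles that agree with it in sign.

Suppose that one of these cycles, with incidence vector $\chi$, has no forward route on which $x_e^*=0$. For small $t>0$, the point $x^*-t\chi$ is feasible, and $\bar x+t\chi$ satisfies the shifted bounds. Since $f$ is a sum of convex functions of single arc flows,

$$f(x^*-t\chi)+f(\bar x+t\chi)\le f(x^*)+f(\bar x).$$

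Thus $x^*-t\chi$ is optimal and nearer to $\bar x$, a contradiction.

Every cycle therefore has a forward route with $x_e^*=0$. On such a route $x_e^*-\bar x_e<\varepsilon$, so the total weight of all the cycles is less than $N\varepsilon$. ▪

In particular, every route with $\bar x_e\ge N\varepsilon$ is used.

**Definition 6.1.** A *safe forest* is a forest of used routes, on all the sources and columns, in which no source is isolated. An isolated column counts as a tree. The *forest subproblem* is to minimize $f$ subject to the row sums and to $x_e=0$ outside the forest, with no sign constraints. ▪

On a forest the column sums determine the flow, so this is a smooth subproblem. It gives unique column sums $w$ and prices $(u,v)$ with

$$u_i+v_j=c_{ij}\ \text{ on the forest},\qquad v_j=-g_j(w_j)\ \ (j\le n),\qquad v_{n+1}=0. \tag{6.1}$$

As in [16], it consists of one one-dimensional monotone equation for each tree not containing the dummy.

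On each tree $K$ there is a number $\Delta_K$, its *offset*, such that $v_j^*=v_j+\Delta_K$ and $u_i^*=u_i-\Delta_K$ throughout $K$. The *imbalance* of $K$ is

$$\iota_K=\sum_{j\in K}w_j^*-\sum_{i\in K}a_i=\sum_{j\in K}(w_j^*-w_j).$$

The imbalances in a block sum to zero. The algorithm knows neither offsets nor imbalances, but it can compare their sizes through the positive quantities

$$\omega(\eta)=\min_{j,\pm}|g_j^{-1}(-v_j\pm\eta)-w_j|,\qquad\pi(\theta)=\min_{j,\pm}|g_j(w_j\pm\theta)+v_j|,$$

defined for $\eta,\theta>0$. Each takes two smooth subproblems to evaluate.

Finally, let $\gamma>0$ be a lower bound for the absolute values of all nonzero combinations of the $c_{ij}$ and $v_j$ with coefficients in $\{0,\pm1\}$. No subproblem is needed to compute it.

**Lemma 6.2.** *For a safe forest the following hold.*

(a) *The tree containing the dummy has offset zero.*

(b) *For any other tree, $\iota_K$ has the sign of $-\Delta_K$. If $|\Delta_K|\ge\eta$, then $|\iota_K|\ge\omega(\eta)$. If $|\iota_K|\ge n\theta$, then $|\Delta_K|\ge\pi(\theta)$.*

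(c) *Distinct offsets in one block differ by at least $\gamma$.*

(d) *If trees of equal offset are joined into one tree by used routes, the new tree has that same offset.* ▪

**Proof.** Part (a) follows from $v_{n+1}=v_{n+1}^*=0$.

For (b), the tree contains between $1$ and $n$ destinations, and $w_j^*=g_j^{-1}(-v_j-\Delta_K)$ for each of them. All the terms $w_j^*-w_j$ thus have the sign of $-\Delta_K$. The two bounds follow from the definitions of $\omega$ and $\pi$.

For (c), take a column $j$ of one tree and a column $j'$ of the other. The offsets differ by $(v_j^*-v_{j'}^*)-(v_j-v_{j'})$. The first difference is an alternating sum of costs along a simple path of used routes.

For (d), a joining route satisfies $u_i+v_j=u_i^*+v_j^*=c_{ij}$. The old solution, with zero flow on the joining routes, therefore solves the subproblem of the new tree. ▪

## 7. THE FOREST MERGING METHOD

**Algorithm 7.1.**

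1. Start with no routes in the forest, and set $\varepsilon=\min_ia_i/N^2$.
2. Compute $\bar x$ as in Lemma 6.1. Add the routes with $\bar x_e\ge N\varepsilon$ to the forest one at a time, omitting any that would close a cycle.
3. Solve the forest subproblem. Test whether $u_i+v_j\le c_{ij}$ on all routes, and whether the routes with equality support a nonnegative flow with row sums $a_i$ and column sums $w_j$. If both hold, return that flow.
4. Compute $\gamma$, and put
$$\theta_1=\omega(\gamma/2),\qquad\theta=\frac{\theta_1}{2n^2},\qquad\theta_2=\min\{\theta_1/2,\ \omega(\pi(\theta))\}.$$
Set $\varepsilon=\theta_2/(2N^2)$ and go to Step 2. ▪

In the first iteration each source has a route with $\bar x_e\ge a_i/N\ge N\varepsilon$. The forest is therefore safe from then on. The test in Step 3 is the optimality condition of the STP, and it succeeds whenever all offsets vanish.

Consider the passage from one safe forest to the next. We call their trees *old* and *new*. A route between different new trees has $\bar x_e<N\varepsilon$, and hence $x_e^*<2N\varepsilon$ for the optimal solution of Lemma 6.1. Thus every new tree $\hat K$ satisfies

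$$\Bigl|\sum_{K\subseteq\hat K}\iota_K\Bigr|<2N^2\varepsilon=\theta_2, \tag{7.1}$$

where the sum is over old trees.

**Lemma 7.1.** *In a block without the dummy, we can designate at most one offset as exceptional so that the following holds. A new tree containing an old tree of nonexceptional offset contains two such old trees, with imbalances of opposite signs.* ▪

**Proof.** If all old trees of the block have $|\iota_K|\ge\theta_2$, designate no offset. The claim then follows from (7.1).

Otherwise some old tree has $|\iota_K|<\theta_2$. Designate its offset $\Delta_0$. By Lemma 6.2(b),

$$|\Delta_0|<\gamma/2,\qquad|\Delta_0|<\pi(\theta).$$

The second inequality shows that each old tree of offset $\Delta_0$ has $|\iota_K|<n\theta$. There are at most $n$ of them, so their absolute imbalances total less than $\theta_1/2$.

By the first inequality and Lemma 6.2(c), each other old tree of the block has $|\Delta_K|>\gamma/2$, and hence $|\iota_K|\ge\theta_1$. If a new tree contained such trees of only one sign, the left side of (7.1) would exceed $\theta_1/2\ge\theta_2$. ▪

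**Theorem 7.1.** *Suppose that each $\varphi_j'$ is continuous and is strictly increasing on $[0,\bar a]$. Algorithm 7.1 solves the STP in at most $2\lfloor\log_2n\rfloor+3$ iterations, using at most $16\log_2n+18$ smooth subproblems.* ▪

**Proof.** We treat each block separately.

First take the block containing the dummy, and let $\nu$ count its trees of nonzero offset. By Lemma 6.2 each of these has $|\iota_K|\ge\theta_1$. Trees of offset zero, other than the dummy's, have zero imbalance. A new tree of nonzero offset does not contain the dummy, and by Lemma 6.2(d) it contains an old tree of nonzero offset. By (7.1) it contains at least two. Thus $\nu$ is at least halved in each iteration.

Now take any other block. Let $\kappa$ be its number of trees. Choose a most frequent offset, and let $\nu$ count the trees having a different offset. Primes denote the values for the next forest.

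By Lemmas 6.2(d) and 7.1, each new tree either has the old exceptional offset or contains two old trees of nonexceptional offset. Hence

$$\nu'\le\kappa/2. \tag{7.2}$$

If the chosen most frequent offset is exceptional, the same argument gives $\nu'\le\nu/2$.

If it is not, a new tree containing an old tree of that offset also contains an old tree whose imbalance has the opposite sign. By Lemma 6.2(b), the latter has a different offset. So every new tree contains one of the $\nu$ counted trees, and $\kappa'\le\nu$.

In both cases $\nu'\le\nu$. Together with (7.2), this shows that $\nu$ is at least halved every two iterations. When $\nu=0$, all imbalances in the block have the same sign. Since they sum to zero, all offsets vanish.

After the first iteration $\nu\le n$ in every block. After at most $2\lfloor\log_2n\rfloor+2$ further iterations all offsets vanish, and the algorithm stops. The last iteration uses two subproblems, and each earlier one uses eight. ▪

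## 8. LOWER BOUNDS

Throughout this section $c=0$, and the recourse is simple with $q_j^+=1$ and $q_j^-=0$. Fix a smooth positive probability density on $\mathbf R$ which has finite mean and equals $1/2$ on $[0,1]$. Let $\varphi$ be its expected shortage function.

Call $Q=\sum_j\varphi_j$ *admissible* if each $\varphi_j-\varphi$ is smooth with compact support in $(0,1)$, and $1/4<\varphi_j''<1$ on $[0,1]$. Each $\varphi_j$ is then the expected shortage function of a smooth positive density. In particular $Q$ is strictly convex and $\nabla Q<0$. Admissible functions differ by bounded amounts, so they all allow the same functions $r$.

Fix a smooth subproblem $r$. Let $H$ be the image under $T$ of the space of directions of $\operatorname{dom}r$. The tender $w^r$ of the answer is unique. By compactness of the level sets, it is continuous under uniform convergence of $Q$. It also determines the set of minimizers, namely the minimizers of $r$ subject to $Tx=w^r$.

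Compare the answers for two admissible functions. Let $\hat w$ and $\hat g$ be the differences of their tenders and of their reported gradients. Then

$$\hat w\in H,\qquad\hat w\cdot\hat g\le0,\qquad\hat w=0\ \Rightarrow\ \hat g\perp H. \tag{8.1}$$

The first statement is immediate. The second is monotonicity of $\partial r$. The third follows from differentiability of $r$ at a common minimizer.

Call $(w,g)$ a *solution pair* if $w\in(0,1)^n$ and $w$ minimizes the linear form $g$ over $T(P)$. If also $\nabla Q(w)=g$, then $w$ is the optimal tender for $Q$, and we speak of the solution pair of $Q$.

The adversary keeps an admissible $Q$, consistent with all answers given so far, with solution pair $(w^*,g^*)$. A coordinate $j$ is *free* if no earlier answer has $w_j^*$ as its $j$-th tender coordinate.

The adversary can *move* to any sufficiently near solution pair $(w,g)$ that differs only in free coordinates. For each such $j$, choose a smooth function $\chi_j$ with $\chi_j'=1$ near $w_j^*$, supported in a small interval that avoids the earlier answers. Add $(g_j-\varphi_j'(w_j))\chi_j$ to $\varphi_j$. The result is admissible and has solution pair $(w,g)$. It agrees with $Q$ near every earlier answer, so those answers remain valid. Free coordinates remain free.

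For a vector $y$, let $y_J$ now denote $y$ with the coordinates outside $J$ replaced by zero.

**Lemma 8.1.** *Let $R$ be a set of free coordinates, and let $W,V$ be spaces of vectors supported in $R$. Let $D$ be a relatively open neighborhood of $(w^*,g^*)$ in $(w^*,g^*)+W\times V$ that consists of solution pairs. Given a new subproblem $r$, the adversary can choose a consistent admissible $Q$, with solution pair in $D$ and with $R$ still free, such that $J=\{j\in R:w_j^r=w_j^*\}$ satisfies*

$$y_J\in H\quad(y\in W),\qquad y_J\perp H\quad(y\in V).$$ ▪

**Proof.** Among the consistent admissible functions with solution pair in $D$ and with $R$ free, choose one minimizing $|J|$. Move from it to $(w^*+ty,g^*)$ with $y\in W$, or to $(w^*,g^*+ty)$ with $y\in V$. For $j\in R\setminus J$, take the support of $\chi_j$ to avoid a neighborhood of $w_j^r$ as well.

For small $t\ne0$, continuity shows that the new set $J$ is contained in the old one. By minimality the two are equal.

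Compare the two answers to $r$. On $J$ the differences $(\hat w,\hat g)$ are $(ty_J,0)$ in the first case and $(0,ty_J)$ in the second. These coordinates contribute nothing to $\hat w\cdot\hat g$.

For $j\notin J$, both answers lie where $\varphi_j$ is unchanged. By strict convexity, $\hat w_j\hat g_j>0$ unless $\hat w_j=\hat g_j=0$. The second part of (8.1) therefore forces both differences to vanish outside $J$. The first and third parts give the conclusion. ▪

Once the answer to $r$ has been given, the coordinates in $R\setminus J$ are still free. In both constructions below we arrange that $J$ is empty.

**Theorem 8.1.** *For every $n\ge2$ there are data $A,b,T$, with $P$ a simplex, such that every deterministic algorithm needs at least $n-1$ smooth subproblems for some admissible simple recourse function.* ▪

**Proof.** Take the constraints

$$\sum_jw_j=1,\qquad w_1\ge0,\qquad w_2\ge w_3\ge\dots\ge w_n\ge0 .$$

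In the variables $w_1,w_2-w_3,\dots,w_{n-1}-w_n,w_n$ they have the form (2.1). Put $b_k=e_k-e_{k+1}$ for $2\le k\le n-1$, where the $e_k$ are unit vectors. A feasible $w\in(0,1)^n$ forms a solution pair with

$$g=\lambda\mathbf 1+\sum_k\sigma_kb_k$$

whenever $\sigma_k\ge0$ and $\sigma_k(b_k\cdot w)=0$ for all $k$. Call $k$ *undecided* if $\sigma_k=b_k\cdot w=0$. The vector $h=(1-n,1,\dots,1)$ is orthogonal to $\mathbf 1$ and to every $b_k$.

Start with all $\varphi_j=\varphi$. Then $w^*=\mathbf 1/n$, all coordinates are free, and all $n-2$ indices are undecided.

Given a subproblem, choose an undecided $k$ and put $d=e_2+\dots+e_k-(k-1)e_1$. Then $b_k\cdot d=1$, and $d$ is orthogonal to $\mathbf 1$ and to the other $b_l$. For a small $t>0$, proceed as follows.

- If $d\notin H$, move to $(w^*+td,g^*)$. Take $W=\operatorname{span}(h,d)$ and $V=\operatorname{span}(\mathbf 1)$.
- If $d\in H$, move to $(w^*,g^*+tb_k)$. Take $W=\operatorname{span}(h)$ and $V=\operatorname{span}(\mathbf 1,b_k)$.

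In either case, small displacements in $W\times V$ give solution pairs and leave the other undecided indices undecided. Apply Lemma 8.1 with $R=\{1,\dots,n\}$.

Since $h_J\in H$ and $\mathbf 1_J\perp H$, we have $\sum_{j\in J}h_j=0$. Hence $J$ is empty or $J=R$. If $J=R$, the first case gives $d\in H$ and the second gives $b_k\cdot d=0$. Both are false, so $J$ is empty.

Thus all coordinates are still free after any $n-2$ or fewer subproblems. A move along $h$ then gives a second consistent instance with a different optimal tender. The algorithm cannot yet stop. ▪

**Theorem 8.2.** *If $n\ge2$ is a power of two, there is an STP network with $n$ sources and $n$ destinations on which every deterministic algorithm needs at least $\log_2n$ smooth subproblems for some admissible recourse function.* ▪

**Proof.** Number the sources and destinations $0,\dots,n-1$, and give each source supply $1/n$. For $i>0$, let $p(i)$ be $i$ minus the largest power of two dividing $i$. Source $i$ has routes to the dummy, to destination $i$ and, if $i>0$, to destination $p(i)$. All costs are zero.

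Let $y_i$ be the flow on route $(i,p(i))$, and put $d_i=e_{p(i)}-e_i$ and $\sigma_i=g\cdot d_i$. For small $y$, the conditions

$$w=\mathbf 1/n+\sum_{i>0}y_id_i,\qquad g<0,\qquad y_i,\sigma_i\ge0,\qquad y_i\sigma_i=0 \tag{8.2}$$

describe a solution pair, as the prices $u_i=g_i$ and $v_j=-g_j$ show.

Regard $i>0$ as a *link* joining destinations $i$ and $p(i)$. The links form a tree rooted at $0$. Let $C_i$ be the component containing destination $i$ in the graph of links with positive $y$. After $t$ subproblems the adversary maintains (8.2) and the following properties.

- If $2^t$ divides $i>0$, then $y_i=\sigma_i=0$. For every other link, exactly one of the two is positive.
- All coordinates in $R_t=\bigcup_{2^t\mid i}C_i$ are free.

Each component contains at most one multiple of $2^t$, since the upward link of such a multiple has $y=0$. For $t=0$, take all $\varphi_j=\varphi$.

Let $2^t<n$, and let a new subproblem be given. For each odd multiple $i$ of $2^t$, make one small move.

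- If $d_i\notin H$, make $y_i$ positive.
- If $d_i\in H$, lower $g$ by a common amount on $C_i$, making $\sigma_i$ positive.

These moves affect only free coordinates. The second preserves (8.2), because every link other than $i$ with exactly one end in $C_i$ has positive $\sigma$. Indeed, such a link $l$ has $p(l)\in C_i$, so $2^t$ does not divide $l$, and it has $y_l=0$. The first property now holds for $t+1$.

Take

$$R=R_{t+1}\subseteq R_t,\qquad W=\operatorname{span}\{d_l:l\in R,\ y_l>0\},\qquad V=\operatorname{span}(\mathbf 1_R).$$

Every link with exactly one end in $R$ has positive $\sigma$. So small displacements in $W\times V$ preserve (8.2) and the first property, and Lemma 8.1 applies. It gives $\mathbf 1_J\perp H$ and $(d_l)_J\in H$ for the generators of $W$. Hence $\mathbf 1_J\cdot d_l=0$ for these generators, and $J$ is a union of components.

Suppose that $J$ is nonempty. It then contains a multiple $k$ of $2^{t+1}$. Put $i=k+2^t$, so that $p(i)=k$. If the first move was made for $i$, then $i\in J$ and $d_i=(d_i)_J\in H$, a contradiction. If the second was made, then $i\notin R$, so $\mathbf 1_J\cdot d_i=1$ although $d_i\in H$. This is again a contradiction. Thus $J$ is empty, and the second property holds for $t+1$.

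After $t<\log_2n$ subproblems, the adversary can still make $y_{2^t}$ positive without changing any answer. This changes the optimal tender, so the algorithm cannot yet stop. ▪

## 9. A NUMERICAL EXAMPLE

We illustrate Algorithm 5.1 with one source of supply $1$, one destination and zero costs. Thus $x_1+x_2=1$ and $w=x_1$. Let the demand be uniform on $[0,1]$, with $q^+=0.01$ and $q^-=0.99$. Then $Q'(w)=w-0.01$ on $[0,1]$, and $\rho=4$ satisfies (3.1).

*Iteration 1.* We have $\varepsilon=1/4$ and $\mu=1/64$. At $w=1/8$ the barrier objective has derivative $1/56-1/100>0$. Hence $\bar x_1<1/8$ and $Z=\{1\}$. This gives $x'=(0,1)$, which is not optimal, and $h=(1,-1)$. Problem (4.2) has $t=1/200$ and yields the witness

$$x''=(1/200,\ 199/200),\qquad s=(-1/200,\ 0),\qquad\delta=1/40200 .$$

We have learned that $z^*$ has a coordinate between $1/40200$ and $1/4$. Since $n=1$, the next guess cannot fail.

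*Iteration 2.* With $\varepsilon=1/160800$ we obtain $Z=\emptyset$ and the optimal solution $x'=(0.01,0.99)$. Five subproblems were used, which equals the bound $3n+2$.

## 10. REMARKS

If Algorithm 5.1 is interrupted, its last barrier point is feasible, and the optimal value lies between $f(\bar x)-N\mu$ and $f(\bar x)$. Two-sided bounds of the kind discussed in [16] are therefore always available.

Once $\rho$ is known, the work between subproblems in Algorithm 5.1 consists of linear algebra and linear programming. In Algorithm 7.1 the number $\gamma$ can be found by enumeration, or from the Diophantine decomposition of Frank and Tardos [7]. The trees without the dummy that occur during a run have distinct destination sets, and these sets form a laminar family. All the forest subproblems together thus contain at most $2n-1$ distinct tree equations.

Our subproblems include barriers with very small parameters, and we have not bounded the numerical cost of solving them. We also leave open whether a polynomial bound depending only on the dimensions holds for general $Q$ when the only subproblems allowed are minimizations of $f$ over affine subspaces.

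Qi argued in [16] that forests belong to the structure of the STP itself. Theorems 7.1 and 8.1 give this a quantitative form. For the same admissible demand distributions, the STP is solved with logarithmically many smooth subproblems, while a single supply constraint together with a chain of ordering constraints can force linearly many.
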